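\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathrm{Cap}}
\DeclareMathOperator*{\avg}{avg}

\title{The Capacity of Private Information Retrieval from Coded Databases with Colluding Servers, to Within $1/m+1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ long files are encoded separately onto $n$ servers, each of which holds a fraction $1/k$ of every file, and that any $t$ servers may collude. Put $\kappa=k/n$, $\tau=(t-1)/n$ and $\delta=1-\kappa-\tau$. We prove that the capacity of one-round private information retrieval, measured by expected download, lies between $\Gamma-1/n$ and $\Gamma+1/m$, where $\Gamma=\frac12\big(\delta+\sqrt{\delta^2+4\kappa\tau/m}\big)$. The upper bound holds for all such storage codes and all schemes, linear or not. The lower bound comes from a linear scheme that works for every generalized Reed--Solomon code. When $\kappa$ and $\tau$ tend to limits in $(0,1)$ and $1\ll m\ll n$, the capacity exceeds the star product rate $\max\{\delta,0\}$ by asymptotically $\kappa\tau/(|\delta|m)$ if $\delta$ stays away from $0$, and by asymptotically $\sqrt{\kappa\tau/m}$ if $k+t=n$.
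\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor, Goldreich, Kushilevitz and Sudan \cite{CGKS}, a user downloads one of $m$ files from a collection of servers while hiding which file it is. For long files the download dominates the cost. The \emph{rate} of a scheme is the size of a file divided by the size of the download, and the \emph{capacity} is the supremum of the rates.

Storage systems usually encode their files instead of replicating them, and PIR from such systems was studied in \cite{SRR,TGE}. In the standard model every file is stored on $n$ servers with a maximum distance separable (MDS) code of dimension $k$, and any $t$ servers may pool their queries. The capacity is known for $k=1$ \cite{SJ1,SJ2} and for $t=1$ \cite{BU}. For generalized Reed--Solomon (GRS) codes and $k+t\le n$, the star product scheme of Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} has rate $\delta=1-(k+t-1)/n$ for every $m$. Those authors originally conjectured that no scheme has a rate above
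\begin{equation}\label{eq:conj}
\frac{\delta}{1-(1-\delta)^m}.
\end{equation}
Sun and Jafar \cite{SJ3} refuted this with a scheme for two files. The final version of \cite{FGHK} leaves open what the capacity is, and asks whether it tends to $\delta$ as $m\to\infty$.

In this paper we determine the capacity for all $n,k,t$ and $m$, up to an additive error of $1/m+1/n$. Throughout, we write
\begin{equation}\label{eq:params}
\kappa=\frac kn,\qquad \tau=\frac{t-1}{n},\qquad \delta=1-\kappa-\tau,\qquad
\Gamma=\Gamma_m=\frac{\delta+\sqrt{\delta^2+4\kappa\tau/m}}{2}.
\end{equation}
Thus $\Gamma(\Gamma-\delta)=\kappa\tau/m$ and $\Gamma\ge\max\{\delta,0\}$. We allow $\delta\le0$. Theorem~\ref{thm:main} states that the capacity lies between $\lfloor n\Gamma\rfloor/n$ and $\Gamma+1/m$. The upper bound assumes neither linearity nor the MDS property. It needs only that retrieval takes one round, that files are encoded separately, and that a server holds at most a fraction $1/k$ of each file. Linear schemes approach the lower bound on every GRS code as the files grow.

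In particular, the question in \cite{FGHK} has a positive answer. However, the star product scheme can be far from optimal even for a large number of files. Suppose that $k$ and $t$ are proportional to $n$, and that $1\ll m\ll n$. If $\delta$ tends to a positive limit, the gap to capacity is asymptotically $\kappa\tau/(\delta m)$, where \eqref{eq:conj} predicts an exponentially small gap. If $k+t=n$, the capacity is asymptotically $\sqrt{\kappa\tau/m}$, which exceeds \eqref{eq:conj} by an unbounded factor (Corollary~\ref{cor:regimes}). We do not determine the exact capacity for fixed parameters, and our bounds are close only when both $m$ and $n$ are large.

The scheme, given in Section~\ref{sec:scheme}, is a star product scheme whose retrieval code has dimension \emph{less} than $t$. The queries of $t$ servers then satisfy linear relations. We disguise these by a secret change of basis at each server, so that they look like the relations which that many random vectors satisfy anyway. The converse, in Section~\ref{sec:converse}, fixes the queries of $t-1$ servers and then reveals the database gradually, in a way that depends on those queries alone. At every stage the remaining servers face a PIR problem without collusion, and we add up the resulting inequalities.

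We now compare with earlier work on the case $k,t\ge2$. Schemes that improve on $\delta$ for few files were given by Zhang and Ge \cite{ZG}, and schemes of rate \eqref{eq:conj} were obtained by refining and lifting the star product scheme \cite{DE,HFLH}. Holzbaur, Freij-Hollanti, Li and Hollanti \cite{HFLH} proved the bound \eqref{eq:conj} for linear schemes of full support-rank, and the bound $\delta$ for strongly linear schemes. Sun and Zhang \cite{SZ} extended the first of these results to unresponsive and Byzantine servers. Sun and Jafar \cite{SJ3} found the capacity for $m=2$ and $k=n-1$, gave general upper bounds, and showed that the capacity tends to $0$ when $k+t>n$. Sun, Tao, Xu and Zhang \cite{STXZ} generalized their counterexample and found the linear capacity for $m=k=t=2$. The secret permutations of query vectors in \cite{SJ3,STXZ} are the closest precursor of our change of basis.

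\section{Preliminaries}

\subsection{Basic Definitions}

We write $[n]=\{1,\dots,n\}$, $z_I=(z_j)_{j\in I}$ and $a^+=\max\{a,0\}$, and $\avg$ denotes a uniform average. All random variables take finitely many values. We say that $\Omega'$ \emph{refines} $\Omega$ if $\Omega$ is a function of $\Omega'$.

We use two standard facts. First, by submodularity of entropy, the sequence
\begin{equation}\label{eq:han}
u\longmapsto \avg_{|I|=u}H(z_I\mid\Omega)
\end{equation}
is concave for any random variables $z_1,\dots,z_n,\Omega$ \cite{Han}. Second, by the Schwartz--Zippel lemma, a nonzero polynomial of degree $d$ over a finite field $K$ vanishes at a uniformly random point with probability at most $d/|K|$.

\subsection{Generalized Reed--Solomon Codes}

Fix distinct elements $\alpha_1,\dots,\alpha_n$ of a finite field. The code $RS_k$ consists of the vectors $(f(\alpha_j))_{j\in[n]}$ with $\deg f<k$, and has minimum distance $n-k+1$. A GRS code is obtained from it by multiplying the coordinates by nonzero constants. The coordinatewise (star) product of a word of $RS_k$ and a word of $RS_\ell$ lies in $RS_{k+\ell-1}$.

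Let $T\subseteq[n]$ have size $t$, and let $0\le a<t$. A vector $(w_j)_{j\in T}$ is the restriction of a word of $RS_{t-a}$ if and only if
\begin{equation}\label{eq:checks}
\sum_{j\in T}\omega_j\alpha_j^{\,l}w_j=0\quad(0\le l<a),\qquad\text{where }\ \omega_j=\prod_{j'\in T\setminus\{j\}}(\alpha_j-\alpha_{j'})^{-1}.
\end{equation}

\subsection{An Entropy Filtration}

The next lemma is the main tool for the converse. It reveals a random variable $X$ in stages. In stage $l$, the information revealed about $X$ is about $l/N$ times the sum of the information revealed about the individual shares $y_j$. For any functions of the shares, the corresponding ratio is at least as large, up to a small error.

The construction imitates the Harder--Narasimhan filtration of a vector bundle \cite{HN}. Part (ii) is the data processing property of the information-theoretic form of hypercontractivity \cite{AG,Nair}, and its proof uses a conditionally independent copy as in \cite{ZY}.

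\begin{lemma}\label{lem:filtration}
Let $y_j$, $j\in J$, be functions of a random variable $X$, and let $\Omega_0$ be a random variable with $H(X\mid\Omega_0,y_J)=0$. Let $N\ge1$ and $u_l=l/N$. There are random variables $\Omega_1,\dots,\Omega_N$, each refining the previous one, such that $H(X\mid\Omega_N)=0$ and the following hold for $0\le p<N$.
\begin{itemize}
\item[(i)] Up to an error of at most $(1+\sum_jH(y_j))/N$,
\[
H(X\mid\Omega_p)=\sum_{l=p}^{N-1}u_l\sum_{j\in J}I(y_j;\Omega_{l+1}\mid\Omega_l).
\]
\item[(ii)] For every family $z_J$ in which each $z_j$ is a function of $y_j$,
\[
H(z_J\mid\Omega_p)\ge\sum_{l=p}^{N-1}u_l\sum_{j\in J}I(z_j;\Omega_{l+1}\mid\Omega_l)-\frac1N .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $F_l(\Omega)=H(X\mid\Omega)-u_l\sum_jH(y_j\mid\Omega)$. For $l=1,\dots,N-1$ in turn, consider all refinements of $\Omega_{l-1}$ that are jointly distributed with $X$, allowing additional randomness. Choose $\Omega_l$ among them so that $F_l(\Omega_l)$ is at least $F_l(\Omega_{l-1})$ and is within $N^{-2}$ of the supremum. Let $\Omega_N=(\Omega_{N-1},X)$.

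For $0\le l<N$, every refinement $\Omega'$ of $\Omega_l$ satisfies
\begin{equation}\label{eq:stable}
I(X;\Omega'\mid\Omega_l)\ge u_l\sum_jI(y_j;\Omega'\mid\Omega_l)-N^{-2}.
\end{equation}
This is trivial for $l=0$, and otherwise it restates $F_l(\Omega')\le F_l(\Omega_l)+N^{-2}$. We also have
\begin{equation}\label{eq:upper}
I(X;\Omega_{l+1}\mid\Omega_l)\le u_{l+1}\sum_jI(y_j;\Omega_{l+1}\mid\Omega_l).
\end{equation}
For $l<N-1$ this restates $F_{l+1}(\Omega_{l+1})\ge F_{l+1}(\Omega_l)$. For $l=N-1$ it says that $H(X\mid\Omega_{N-1})\le\sum_jH(y_j\mid\Omega_{N-1})$, which follows from the hypothesis. Summing \eqref{eq:upper}, and \eqref{eq:stable} with $\Omega'=\Omega_{l+1}$, over $l\ge p$ gives (i).

For (ii), draw $\Omega'$ from the conditional law of $\Omega_{l+1}$ given $(z_J,\Omega_l)$, conditionally independently of $X$. Then $(\Omega',z_J,\Omega_l)$ has the same law as $(\Omega_{l+1},z_J,\Omega_l)$. Hence $\Omega'$ refines $\Omega_l$, and
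\[
I(X;\Omega'\mid\Omega_l)=I(z_J;\Omega_{l+1}\mid\Omega_l),\qquad
I(y_j;\Omega'\mid\Omega_l)\ge I(z_j;\Omega'\mid\Omega_l)=I(z_j;\Omega_{l+1}\mid\Omega_l).
\]
Substitute these in \eqref{eq:stable} and sum over $l\ge p$.
\end{proof}

It is essential that the filtration is chosen before the $z_j$. We will use (ii) together with summation by parts: if $\pi_N=0$, then
\begin{equation}\label{eq:parts}
\sum_{l=p}^{N-1}u_l(\pi_l-\pi_{l+1})=u_p\pi_p+\frac1N\sum_{l=p+1}^{N-1}\pi_l .
\end{equation}

\section{Coded Storage and Private Information Retrieval}\label{sec:model}

As in \cite{FGHK}, superscripts refer to files and subscripts to servers. Let $1\le k,t\le n$ and $m\ge2$. The database $X=(x^1,\dots,x^m)$ consists of independent, uniformly distributed files, each of entropy $L>0$.

\begin{definition}\label{def:storage}
In a \emph{storage system}, server $j$ holds $y_j=(y_j^1,\dots,y_j^m)$, where $y^i_j$ is a function of $x^i$ and $H(y^i_j)\le L/k$.
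\end{definition}

This includes every MDS code of length $n$ and dimension $k$, whether scalar, vector or nonlinear. In the system defined by a GRS code over $\F$, a file is a matrix over $\F$ with $k$ columns and arbitrarily many rows, and each row is encoded with that code.

\begin{definition}\label{def:scheme}
A \emph{PIR scheme protecting against $t$ colluding servers} consists of:
\begin{itemize}
\item[1.] For each $i\in[m]$, a distribution $\mu^i$ of \emph{queries} $q=(q_1,\dots,q_n)$, drawn independently of $X$. For every $T\subseteq[n]$ of size $t$, the law of $q_T$ under $\mu^i$ does not depend on $i$.
\item[2.] \emph{Responses} $r_1,\dots,r_n$, where $r_j$ is a function of $q_j$ and $y_j$. Every $q$ in the support of $\mu^i$ \emph{determines} $x^i$, meaning that $x^i$ is a function of the responses to $q$.
\end{itemize}
The scheme is \emph{linear} if the queries are matrices and $r_j=q_jy_j$.
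\end{definition}

\begin{definition}\label{def:rate}
The \emph{download} of a scheme is $\Delta=\sum_jH(r_j\mid q_j)$, and its \emph{rate} is $R=L/\Delta$. The \emph{capacity} $\Cp=\Cp(n,k,t,m)$ is the supremum of the rates over all file sizes, storage systems and schemes.
\end{definition}

The download is a lower bound on the expected length of the responses. For a linear scheme on a GRS code it is the expected number of symbols sent, once redundant rows of the $q_j$ are dropped.

\section{A PIR Scheme with a Hidden Retrieval Code}\label{sec:scheme}

\subsection{Scheme Construction}\label{sec:construction}

Let the storage code be a GRS code of dimension $k$ over $\F$. Each server can divide by its own multiplier, so we may assume that the code is $RS_k$. Fix an integer $a$ such that
\begin{equation}\label{eq:a}
0\le a\le t-1\qquad\text{and}\qquad c:=n-(k+t-1)+a\ge1 .
\end{equation}
The retrieval code will be $RS_{t-a}$, and each server will return $s$ symbols, where
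\begin{equation}\label{eq:s}
s=\max\Big\{k,\Big\lceil\frac{aB+k}{t}\Big\rceil\Big\},\qquad B=(m-1)c .
\end{equation}

Let $K$ be a finite extension of $\F$, and let each file have $c\,[K:\F]$ rows. We may then regard the file $x^\ell$ as a column $f^\ell$ of $c$ polynomials over $K$ of degree less than $k$, with $y_j^\ell=f^\ell(\alpha_j)\in K^c$. Queries that are linear over $K$ are also linear over $\F$. In this section, implied constants depend only on $n$ and $m$.

Let $i$ be the desired index, and let $f^{-i}$ be the column of the $B$ polynomials of the other files.

\medskip
1. \emph{Query Construction:} The user chooses, uniformly and independently,
\begin{itemize}
\item a $k\times B$ matrix $P$ of polynomials over $K$ of degree less than $t-a$;
\item for each $j\in[n]$, matrices $M_j\in K^{k\times c}$, $Z_j\in K^{(s-k)\times c}$ and $Z'_j\in K^{(s-k)\times B}$;
\item for each $j\in[n]$, an invertible matrix $A_j\in K^{s\times s}$.
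\end{itemize}
Server $j$ receives
\begin{equation}\label{eq:query}
q_j=A_j^{-1}\begin{bmatrix}M_j&P(\alpha_j)\\ Z_j&Z'_j\end{bmatrix}\in K^{s\times mc}.
\end{equation}
We have displayed the columns belonging to file $i$ first. They are sent in their natural position.

\medskip
2. \emph{Responses:} Server $j$ returns $r_j=q_jy_j\in K^s$.

\medskip
3. \emph{Data Reconstruction:} Let $\hat A_j$ consist of the first $k$ rows of $A_j$. The user computes
\begin{equation}
\hat A_jr_j=M_jf^i(\alpha_j)+(Pf^{-i})(\alpha_j)\in K^k .
\end{equation}
The entries of $Pf^{-i}$ have degree less than $k+t-a-1=n-c$. So the user learns the $k\times n$ matrix with columns $M_jf^i(\alpha_j)$, with each row taken modulo $RS_{n-c}$. This is a system of $kc$ linear equations in the $kc$ coefficients of $f^i$.

\subsection{Proofs of Correctness and Privacy}

We first show that the construction is almost correct and almost private, and then remove both errors.

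\begin{proposition}\label{prop:correct}
The queries \eqref{eq:query} determine $x^i$ with probability $1-O(1/|K|)$.
\end{proposition}

\begin{proof}
The determinant of the system in Step 3 is a polynomial of degree at most $kc$ in the entries of the $M_j$. It suffices to find one point where it is nonzero. Let the $(p,p')$ entry of $M_j$ be $1$ if $j=p+p'-1$, and $0$ otherwise. Note that $k+c-1\le n$. Row $p$ of the matrix in Step 3 then has weight at most $c$, so it lies in $RS_{n-c}$ only if it is zero. If all rows are zero, then the $p'$-th polynomial in $f^i$ vanishes at $\alpha_{p'},\dots,\alpha_{p'+k-1}$ for every $p'$. Hence $f^i=0$.
\end{proof}

\begin{proposition}\label{prop:private}
For every $T\subseteq[n]$ of size $t$, the law of $q_T$ is within $O(1/|K|)$ of the uniform distribution in total variation.
\end{proposition}

\begin{proof}
The columns belonging to file $i$ are uniform and independent of the others. Let $V_j\in K^{s\times B}$ consist of the other columns of $q_j$. For a tuple $V=(V_j)_{j\in T}$ define
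\[
\mathcal N(V)=\Big\{(\eta_j)_{j\in T}\in (K^{1\times s})^T:\ \sum_{j\in T}\omega_j\alpha_j^{\,l}\eta_jV_j=0\ \text{ for }0\le l<a\Big\}.
\]
Let $\hat A$ be the $k\times st$ matrix formed by the $\hat A_j$, $j\in T$. Given the $A_j$, by \eqref{eq:checks}, the tuple $V$ is uniform among those for which all rows of $\hat A$ lie in $\mathcal N(V)$. These tuples form a subspace of codimension $akB$. The density of the law of $V$ with respect to the uniform distribution is therefore
\begin{equation}\label{eq:density}
|K|^{akB}\,\Pr_{\hat A}\big[\text{all rows of $\hat A$ lie in }\mathcal N(V)\big].
\end{equation}

Call $V$ \emph{good} if, for every $T'\subseteq T$ with $|T'|\ge t-1$, the block matrix $[\alpha_j^{\,l}V_j]_{j\in T',\,0\le l<a}$ has rank $\min\{s|T'|,aB\}$. This matrix represents the map $g\mapsto(V_jg(\alpha_j))_{j\in T'}$ on columns $g$ of $B$ polynomials of degree less than $a$. We check that the stated rank is attained for each $T'$.

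If $s\ge B$, take every $V_j$ of rank $B$. The map is then injective, because $a\le|T'|$. If $s<B$, fill the $s|T'|$ rows, server by server, with the standard basis vectors of $K^B$ in cyclic order. Each polynomial in $g$ is then evaluated at $\lfloor s|T'|/B\rfloor$ or $\lceil s|T'|/B\rceil$ distinct points, so the map is injective or surjective. By the Schwartz--Zippel lemma, a fraction $1-O(1/|K|)$ of all tuples are good.

Let $V$ be good. Since $st\ge aB+k$, the space $\mathcal N(V)$ has codimension $aB$. Its projection to any one block $\eta_j$ has dimension
\[
(st-aB)-(s(t-1)-aB)^+=\min\{s,\,st-aB\}\ge k .
\]
Thus the rows of a uniform $k\times st$ matrix lie in $\mathcal N(V)$ with probability $|K|^{-akB}$. Given that they do, all $t$ blocks have rank $k$ with probability $1-O(1/|K|)$. Now $\hat A$ is a uniform matrix conditioned on all its blocks having rank $k$. So \eqref{eq:density} is at least $1-O(1/|K|)$ for every good $V$, which proves the claim.
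\end{proof}

To remove the errors, we occasionally ask some servers for everything they hold. The correction is in the spirit of the passage from approximate to exact bounded indistinguishability in \cite{BIVW}.

\begin{theorem}\label{thm:scheme}
Let $a,c,s$ be as in \eqref{eq:a} and \eqref{eq:s}. For every GRS storage code there are linear schemes satisfying Definition~\ref{def:scheme} with rate at least $kc/(ns)-o(1)$, as $|K|\to\infty$. In particular, rate $c/n$ is approached whenever
\begin{equation}\label{eq:condition}
(m-1)\,a\,c\le k(t-1).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu^i$ be the distribution in Section~\ref{sec:construction}, and put $\varepsilon=1/|K|$. For $|T|=t$, call $q_T$ \emph{complete} if for every $\ell\in[m]$ it extends to a tuple of queries that determines $x^\ell$. Let $\bar\mu^i$ be the restriction of $\mu^i$ to the tuples that determine $x^i$ and have every $q_T$ complete. By Propositions~\ref{prop:correct} and \ref{prop:private}, this removes mass $O(\varepsilon)$.

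For $I\subseteq[n]$, let $\phi_I$ replace each $q_j$ with $j\notin I$ by a request for all of $y_j$. We let $\phi_I$ act on signed measures by push-forward. If $|I|\le t$ and $q$ is in the support of some $\bar\mu^i$, then $\phi_I(q)$ determines every file, by completeness. Put
\[
\Phi=\sum_{|I'|\le t}\ \sum_{I\subseteq I'}(-1)^{|I'\setminus I|}\phi_I .
\]
For $|T|=t$ we have $\phi_T\Phi=\phi_T$. Indeed, $\phi_T\phi_I=\phi_{T\cap I}$, so the inner sum cancels unless $I'\subseteq T$, and the remaining terms sum to $\phi_T$ by M\"obius inversion.

The signed measure $\nu^i=\Phi(\bar\mu^1-\bar\mu^i)$ has total variation $O(\varepsilon)$ by Proposition~\ref{prop:private}. Consider
\[
\tilde\mu^i=\bar\mu^i+\nu^i+\sum_{\ell=1}^m|\nu^\ell| .
\]
This measure is nonnegative and is supported on tuples that determine $x^i$. Moreover, $\phi_T\tilde\mu^i=\phi_T(\bar\mu^1+\sum_\ell|\nu^\ell|)$ does not depend on $i$. Dividing by the common total mass $1+O(\varepsilon)$ gives a scheme as in Definition~\ref{def:scheme}. It retrieves $kc$ symbols of $K$ with an expected download of at most $ns+O(\varepsilon)$ symbols. Finally, \eqref{eq:condition} gives $s=k$.
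\end{proof}

\subsection{Remarks on Scheme Construction}

For $a=0$ the retrieval code and the rate are those of \cite{FGHK}, and the $A_j$ are unnecessary. Condition \eqref{eq:condition} is a count of parameters. Lowering the degree of $P$ by $a$ removes $akB$ random symbols. The $t$ matrices $A_j$ restore $(t-1)k^2$ of them, since a common factor can be absorbed in $P$.

When $a\ge1$ and \eqref{eq:condition} holds, $t$ servers receive $tk>c$ query vectors in $K^c$ for each file. The scheme therefore does not have full support-rank, and the bound of \cite{HFLH} does not apply to it. Unlike the scheme of \cite{FGHK}, it needs long files to approach its rate.

\section{Upper Bounds for Arbitrary Schemes}\label{sec:converse}

We now consider any storage system and any scheme, and choose units so that $L=1$.

Fix a set $U$ of $t-1$ servers, let $J=[n]\setminus U$, and fix a value of $q_U$ that has positive probability. Once all queries are fixed, the responses are functions of $X$. Unless queries appear in the conditioning, entropies below are computed for fixed queries. We write $\E^i$ for the expectation over $q_J$ under $\mu^i$, conditioned on $q_U$.

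Privacy has two consequences. First, for each single $j\in J$, the conditional law of $q_j$ does not depend on $i$. For quantities that involve only one $q_j$ we may therefore write $\E$ in place of $\E^i$. Second, $q_U$ has positive probability under every $\mu^i$, so
\begin{equation}\label{eq:complete}
H(X\mid r_U,y_J)=0 .
\end{equation}

For a nonempty set $S\subseteq[m]$, an \emph{$S$-observation} is a random variable $\Omega$, jointly distributed with $X$, that refines $r_U$ and all the files outside $S$. Its joint law with $X$ may depend on $q_U$, but not on $q_J$. Define
\begin{equation}
h(\Omega)=\frac{H(X\mid\Omega)}{|S|},\qquad
\rho(\Omega)=\frac1{|S|}\sum_{j\in J}H(y_j\mid\Omega),\qquad
\lambda(\Omega)=\sum_{j\in J}\E\,H(r_j\mid\Omega).
\end{equation}
Then $h\le1$, and $\rho\le(1-\tau)/\kappa$ by Definition~\ref{def:storage}.

By \eqref{eq:complete}, Lemma~\ref{lem:filtration} applies to any $S$-observation $\Omega_0$, and it produces $S$-observations $\Omega_l$. With $d_l=\rho(\Omega_l)-\rho(\Omega_{l+1})\ge0$, part (i) gives
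\begin{equation}\label{eq:layers}
\rho(\Omega_p)=\sum_{l\ge p}d_l,\qquad h(\Omega_p)=\sum_{l\ge p}u_ld_l+O(1/N).
\end{equation}

\subsection{A Bound for All Parameters}

\begin{proposition}\label{prop:key}
Let $\theta=1-1/m$. For every $[m]$-observation $\Omega$ and every real $\beta$,
\[
\lambda(\Omega)\ge(1+\theta\beta)^2h(\Omega)-\theta\beta^2\rho(\Omega).
\]
\end{proposition}

\begin{proof}
Take the filtration starting at $\Omega_0=\Omega$, and put $\lambda_l=\lambda(\Omega_l)$. Fix $i$ and queries in the support of $\mu^i$, and let $z_j=(r_j,y_j^i)$. Since $\Omega_p$ and $r_J$ determine $x^i$, we have
\begin{equation}\label{eq:decode}
H(z_J\mid\Omega_p)=H(r_J\mid\Omega_p)\le\sum_{j\in J}H(r_j\mid\Omega_p).
\end{equation}
Combine this with Lemma~\ref{lem:filtration}(ii), apply $\E^i$, and average over $i$. We get
\begin{equation}\label{eq:pi}
\lambda_p\ge\sum_{l\ge p}u_l(\pi_l-\pi_{l+1})-\frac1N,\qquad\text{where }\ 
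\pi_l=\frac1m\sum_{i=1}^m\sum_{j\in J}\E\,H(r_j,y^i_j\mid\Omega_l).
\end{equation}
Here the law of $q_j$ is the same for all $i$. For each value of $q_j$,
\[
\sum_{i=1}^mH(y_j^i\mid r_j,\Omega_l)\ge H(y_j\mid r_j,\Omega_l)=H(y_j\mid\Omega_l)-H(r_j\mid\Omega_l).
\]
Hence $\pi_l\ge\theta\lambda_l+\rho(\Omega_l)$, and both sides vanish for $l=N$. By \eqref{eq:parts}, we may substitute this lower bound in \eqref{eq:pi}. Writing $\lambda_p=\sum_{l\ge p}(\lambda_l-\lambda_{l+1})$, we obtain
\begin{equation}\label{eq:tails}
\sum_{l\ge p}\Big((1-\theta u_l)(\lambda_l-\lambda_{l+1})-u_ld_l\Big)\ge-\frac1N\qquad(0\le p<N).
\end{equation}

Let $b_p=(1-\theta u_p)^{-1}$ and $b_{-1}=0$. This sequence is increasing and bounded by $m$. Multiplying \eqref{eq:tails} by $b_p-b_{p-1}$ and summing over $p$ gives
\[
\lambda(\Omega)\ge\sum_{l}\frac{u_l}{1-\theta u_l}\,d_l-\frac mN .
\]
For $0\le u\le1$ we have
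\[
\frac{u}{1-\theta u}-\big((1+\theta\beta)^2u-\theta\beta^2\big)=\frac{\theta\,\big((1+\theta\beta)u-\beta\big)^2}{1-\theta u}\ge0 .
\]
Now use \eqref{eq:layers} with $p=0$, and let $N\to\infty$.
\end{proof}

\begin{theorem}\label{thm:converse}
The rate $R$ of any scheme for any storage system satisfies
\begin{equation}\label{eq:quadratic}
R^2\le\Big(\delta+\frac{1-\delta}m\Big)R+\frac{m-1}{m^2}\,\kappa\tau ,
\end{equation}
and consequently $R\le\Gamma+1/m$. Moreover,
\begin{equation}\label{eq:coalition}
\avg_{|U|=t-1}H(r_U\mid q_U)\ge\frac{\tau}{\Gamma+1/m}.
\end{equation}
\end{theorem}

\begin{proof}
For $0\le u\le t$, let $\bar H_u=\avg_{|I|=u}H(r_I\mid q_I)$. Conditioning on all of $q$ instead of $q_I$ changes nothing, so this sequence is concave by \eqref{eq:han}. Also $\bar H_0=0$ and $\Delta=n\bar H_1$. Put $\Delta'=\Delta$ if $t=1$, and $\Delta'=\bar H_{t-1}/\tau$ otherwise. Concavity gives $\Delta'\le\Delta$ and $\bar H_t-\bar H_{t-1}\le\Delta'/n$. So, on average over $U$ and $q_U$,
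\begin{equation}\label{eq:averages}
h(r_U)=1-\frac{\tau\Delta'}m,\qquad \lambda(r_U)=(n-t+1)(\bar H_t-\bar H_{t-1})\le(1-\tau)\Delta' .
\end{equation}
Apply Proposition~\ref{prop:key} with $\Omega=r_U$ and $\beta=\kappa\Delta'$, and average. Since $\beta^2\rho\le\beta(1-\tau)\Delta'$, we may cancel a factor $1+\theta\beta$ to get
\[
(1-\tau)\Delta'\ge(1+\theta\kappa\Delta')\Big(1-\frac{\tau\Delta'}m\Big).
\]
Thus $\Delta'>0$, and expanding shows that $1/\Delta'$ satisfies \eqref{eq:quadratic}. The solutions of \eqref{eq:quadratic} form an interval containing $0$, so $R\le1/\Delta'$ satisfies it too.

It remains to show that $z=1/\Delta'-1/m$ is at most $\Gamma$, which gives both of the other claims. In terms of $z$, \eqref{eq:quadratic} reads
\[
z(z-\delta)-\frac{\kappa\tau}m\le\frac{\delta-(1+\delta)z}m-\frac{(1-\kappa)(1-\tau)}{m^2}.
\]
If $z>\Gamma\ge\delta^+$, then the left side is positive. The right side is not, because $\delta>-1$.
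\end{proof}

\subsection{A Sharper Bound When $k+t\le n$}

If $\delta$ is positive and bounded away from $0$, then $\Gamma=\delta+\kappa\tau/(\delta m)+O(m^{-2})$. The error $1/m$ in Theorem~\ref{thm:converse} is then comparable to the gain over the star product scheme. We reduce it by revealing the files one at a time, and by using that the files are not independent given $r_U$.

\begin{theorem}\label{thm:second}
Let $\delta\ge\delta_0>0$. The rate of any scheme for any storage system satisfies
\[
R\le\delta+\frac{\kappa\tau}{\delta m}+O(m^{-4/3}),
\]
where the implied constant depends only on $\delta_0$.
\end{theorem}

\begin{proof}
Put
\[
\sigma=\frac{\kappa}{1-\tau},\qquad \sigma_1=\frac{2\sigma}{1+\sigma},\qquad v=\lceil m^{1/3}\rceil,\qquad\gamma=\frac{v}{(1-\sigma)m}.
\]
Then $1-\sigma=\delta/(1-\tau)\ge\delta_0$ and $\sigma\le\sigma_1\le1-\delta_0/2$. Every observation has $\rho\le1/\sigma$. Since $R\le1$, we may assume that $m$ is large in terms of $\delta_0$, so that $v\ge(1-\sigma)^{-2}+\gamma$.

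Keep $U$ and $q_U$ fixed. For an $S$-observation $\Omega$ with $|S|\ge v$, define
\begin{gather*}
g(S)=\frac1v\avg_{W\subseteq S,\ |W|=v}H(X\mid r_U,x^{[m]\setminus W}),\\
e(\Omega)=\big(h(\Omega)-g(S)\big)^+,\qquad
\psi(\Omega)=\frac{h(\Omega)-\sigma^2\rho(\Omega)}{(1-\sigma)^2}.
\end{gather*}
For $v\le w\le m$, let $\varepsilon_w$ be the least nonnegative number such that
\begin{equation}\label{eq:hyp}
\lambda(\Omega)\ge\psi(\Omega)+\gamma e(\Omega)-\varepsilon_w
\end{equation}
for all $S$-observations with $|S|=w$. Clearly $\varepsilon_v=O(1)$. The first two steps show that
\begin{equation}\label{eq:recursion}
\varepsilon_w\le\sigma_1\varepsilon_{w-1}+\gamma^2\qquad(v<w\le m).
\end{equation}

\emph{Step 1.} Let $\Omega_0$ be an $S'$-observation with $|S'|=w-1$. We claim that, for every $i\in[m]$,
\begin{equation}\label{eq:joint}
\E^iH(r_J\mid\Omega_0)\ge\psi(\Omega_0)-h(\Omega_0)+\sigma\gamma e(\Omega_0)-\sigma_1\varepsilon_{w-1}-\gamma^2 .
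\end{equation}
By Lemma~\ref{lem:filtration}(ii) with $z_j=r_j$, and by \eqref{eq:parts}, the left side is at least
\[
\frac1N\sum_{1\le p\le\sigma_1N}\lambda(\Omega_p)-\frac1N .
\]
Apply \eqref{eq:hyp} to each term. By \eqref{eq:layers}, up to errors $O(1/N)$,
\[
\psi(\Omega_p)=\sum_{l\ge p}\frac{u_l-\sigma^2}{(1-\sigma)^2}\,d_l,\qquad
e(\Omega_p)\ge e(\Omega_0)-\sum_{l<p}u_ld_l .
\]
Use this bound on $e(\Omega_p)$ for $p\le\sigma N$, and use $e(\Omega_p)\ge0$ otherwise. Exchanging the sums gives
\begin{equation}\label{eq:chi}
\E^iH(r_J\mid\Omega_0)\ge\sum_l\chi(u_l)d_l+\sigma\gamma e(\Omega_0)-\sigma_1\varepsilon_{w-1}-O(1/N),
\end{equation}
where
\[
\chi(u)=\min\{u,\sigma_1\}\,\frac{u-\sigma^2}{(1-\sigma)^2}-\gamma u(\sigma-u)^+ .
\]
We check that
\begin{equation}\label{eq:tangent}
\chi(u)\ge\frac{u-\sigma^2}{(1-\sigma)^2}-u-\gamma^2\sigma\qquad(0\le u\le1).
\end{equation}
For $u\le\sigma_1$, the difference of the two sides is
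\[
\frac{(u-\sigma)^2}{(1-\sigma)^2}-\gamma u(\sigma-u)^++\gamma^2\sigma .
\]
This is nonnegative, since $\gamma u(\sigma-u)^+\le(u-\sigma)^2+\gamma^2\sigma^2/4$. On $[\sigma_1,1]$ both sides are affine, and at $u=1$ their difference is $\gamma^2\sigma$. This proves \eqref{eq:tangent}. Substitute it in \eqref{eq:chi}, use \eqref{eq:layers} and $\sigma\rho\le1$, and let $N\to\infty$ to obtain \eqref{eq:joint}.

\emph{Step 2.} Let $\Omega$ be an $S$-observation with $|S|=w$, and write $h,\rho,\psi,e$ for the values at $\Omega$. For $i\in S$, the pair $\Omega^i=(\Omega,x^i)$ is an $(S\setminus\{i\})$-observation. Let $h',\rho',\psi',e'$ be the averages over $i\in S$ of the values at $\Omega^i$, and put $\xi=h-h'$.

We have $H(y_j\mid\Omega^i)\le H(y_j\mid\Omega)-H(y^i_j\mid\Omega)$ and $\sum_{i\in S}H(y^i_j\mid\Omega)\ge H(y_j\mid\Omega)$. Hence $\rho'\le\rho$, and so $\psi'\ge\psi-\xi/(1-\sigma)^2$.

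By \eqref{eq:han}, the sequence
\[
f(p)=\avg_{W\subseteq S,\ |W|=p}H(X\mid\Omega,x^{S\setminus W})
\]
is convex. It satisfies $f(0)=0$, $f(v)\le vg(S)$, $f(w-1)=(w-1)h'$ and $f(w)=wh$. It follows that $\xi\ge0$, and that
\[
h+(w-1)\xi=f(w)-f(w-1)\ge\frac{f(w)-f(v)}{w-v}\ge h+\frac{v}{w-v}\big(h-g(S)\big).
\]
Thus $(w-v)\xi\ge(v/m)e=(1-\sigma)\gamma e$. Also $e'\ge e-\xi$, because the average of $g(S\setminus\{i\})$ is $g(S)$.

By correctness, for every $i\in S$,
\begin{equation}\label{eq:peel}
\lambda(\Omega)\ge\E^iH(r_J\mid\Omega)=H(x^i\mid\Omega)+\E^iH(r_J\mid\Omega^i).
\end{equation}
The average of $H(x^i\mid\Omega)$ is $f(w)-f(w-1)=h'+w\xi$. Averaging \eqref{eq:peel} and using \eqref{eq:joint}, we get
\begin{align*}
\lambda(\Omega)+\sigma_1\varepsilon_{w-1}+\gamma^2
&\ge w\xi+\psi'+\sigma\gamma e'\\
&\ge\psi+\sigma\gamma e+\big(w-(1-\sigma)^{-2}-\sigma\gamma\big)\xi\\
&\ge\psi+\sigma\gamma e+(w-v)\xi\ \ge\ \psi+\gamma e .
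\end{align*}
This proves \eqref{eq:recursion}. Consequently $\varepsilon_m\le\sigma_1^{m-v}\varepsilon_v+\gamma^2/(1-\sigma_1)=O(m^{-4/3})$.

\emph{Step 3.} Fixing the values of the files outside a set $W$ of size $v$ leaves a scheme for $v$ files. We have $\Gamma_v=\delta+O(1/v)$. So by \eqref{eq:coalition}, on average over $U$ and $q_U$,
\[
g([m])=1-\frac1v\avg_{|W|=v}H(r_U\mid x^{[m]\setminus W})\le1-\frac{\tau}{\delta v}+O(v^{-2}).
\]
We may assume that $\Delta\le1/\delta$, since otherwise $R<\delta$. By \eqref{eq:averages}, the average of $h(r_U)$ is then at least $1-\tau/(\delta m)$. Apply \eqref{eq:hyp} to $\Omega=r_U$, average, and multiply by $1-\sigma$. This gives
\[
\delta\Delta\ge1-\frac{\tau}{(1-\sigma)\delta m}+\frac vm\Big(\frac{\tau}{\delta v}-\frac{\tau}{\delta m}-O(v^{-2})\Big)-O(m^{-4/3})
=1-\frac{\kappa\tau}{\delta^2m}-O(m^{-4/3}),
\]
where we used $\sigma/(1-\sigma)=\kappa/\delta$. Since $R=1/\Delta$, the theorem follows.
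\end{proof}

\subsection{Remarks on the Model}

Both upper bounds also apply to sequences of schemes whose error probability tends to $0$ as $L\to\infty$, with $n,k,t,m$ fixed. Correctness was used only in \eqref{eq:complete}, \eqref{eq:decode} and \eqref{eq:peel}. After taking expectations, each of these holds in general up to an error of at most $\sum_i\E^iH(x^i\mid r_{[n]})$. By Fano's inequality, the mean of this quantity over $q_U$ is $o(L)$. It enters the later inequalities linearly, with coefficients that stay bounded as $L$ grows.

Randomness at the servers does not help either, if it is independent of the files and queries. It can be appended to every query, which preserves privacy and does not increase $\Delta$.

\section{The Capacity of Coded PIR with Colluding Servers}

We now combine the scheme with the upper bounds.

\begin{theorem}\label{thm:main}
For all $1\le k,t\le n$ and $m\ge2$, in the model of Section~\ref{sec:model},
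\[
\frac{\lfloor n\Gamma\rfloor}{n}\ \le\ \Cp(n,k,t,m)\ \le\ \Gamma+\frac1m .
\]
If $\delta\ge\delta_0>0$, the term $1/m$ can be replaced by $O(m^{-4/3})$, with a constant depending only on $\delta_0$. The same bounds hold if the supremum in Definition~\ref{def:rate} is restricted to MDS codes, or even to linear schemes for any one GRS code.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:converse} and \ref{thm:second}. For the lower bound, let $c=\lfloor n\Gamma\rfloor$, which we may assume is positive, and let $a=c-n\delta$. Since $n\delta$ is an integer not exceeding $n\Gamma$, we have $a\ge0$. Moreover,
\[
ac\le n^2\Gamma(\Gamma-\delta)=k(t-1)/m .
\]
If $a\le t-1$, then Theorem~\ref{thm:scheme} gives rates approaching $c/n$. Otherwise $c<k/m$, and downloading the contents of $k$ servers already has rate $1/m>c/n$.
\end{proof}

For fixed $n,k,t$ with $k+t\le n$, the theorem gives $\delta\le\Cp\le\delta+O(1/m)$. So the star product scheme is asymptotically optimal in the sense of \cite{FGHK}. When the number of servers grows as well, there are three regimes.

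\begin{corollary}\label{cor:regimes}
Let $n,m\to\infty$, with $\kappa$ and $\tau$ converging to limits in $(0,1)$.
\begin{itemize}
\item[(i)] If $\lim\delta>0$ and $m=o(n)$, then $\Cp-\delta\sim\kappa\tau/(\delta m)$.
\item[(ii)] If $\delta\sqrt m$ is bounded and $m=o(n^2)$, then $\Cp\sim\Gamma$. In particular, if $k+t-n$ is bounded and $m=o(n^2)$, then $\Cp\sim\sqrt{\kappa\tau/m}$.
\item[(iii)] If $\lim\delta<0$, then $\Cp\sim\kappa\tau/(|\delta|m)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is immediate from Theorem~\ref{thm:main}. In (ii), $\Gamma$ has order $m^{-1/2}$, so both $1/m$ and $1/n$ are $o(\Gamma)$.

In (iii), \eqref{eq:quadratic} gives $R(|\delta|-2/m)\le\kappa\tau/m$. For the lower bound, take $c=\lceil n\Gamma\rceil=o(n)$ and $a=c-n\delta\sim n|\delta|$. Eventually $c\le n-k$, which is equivalent to $a\le t-1$. Since $ac\ge k(t-1)/m$, we have $s\sim acm/t$ in \eqref{eq:s}. The rate in Theorem~\ref{thm:scheme} is therefore $kc/(ns)\sim kt/(nam)\sim\kappa\tau/(|\delta|m)$.
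\end{proof}

The formula \eqref{eq:conj} is at most $\delta+1/m$. For $k=t=n/2$ and $m=n$, the star product scheme thus has rate $1/n$ and \eqref{eq:conj} is at most $2/n$, while the capacity is asymptotically $1/(2\sqrt n)$. The gain is governed by the product $\kappa\tau$, which is at most $1/n$ when $k=1$ or $t=1$. This explains why it cannot be seen in the two cases that suggested \eqref{eq:conj}.

Several questions remain. We have not found the exact capacity, nor the speed at which it converges for fixed $n$. Near $k+t=n$ our bounds do not match asymptotically once $m$ has order $n^2$. Multi-round schemes and jointly encoded files lie outside our model.

\section{Two examples near the threshold}

We close with a small instance of the scheme and a large instance of the bounds.

\begin{example}
Let $n=6$, $k=t=3$ and $m=4$, with $\alpha=[0,1,2,3,4,5]$ over $\F_7$. The star product scheme uses the retrieval code $RS_3$ and has rate $1/6$. We take $a=1$, so that $c=2$, $B=6$ and $s=3$. The retrieval code is $RS_2$, and the part of $q_j$ that acts on the unwanted files is
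\[
V_j=A_j^{-1}(P_0+\alpha_jP_1)\in K^{3\times6},
\]
with $P_0$ and $P_1$ uniform. The queries of the first three servers satisfy
\[
A_1V_1-2A_2V_2+A_3V_3=0 .
\]
If these servers knew the $A_j$, they could test this relation file by file, and almost surely find the one file for which it fails. Without the $A_j$, they see only that nine vectors in $K^6$ satisfy three linear relations. That is true whichever file they leave out.

The unwanted part of each row of unscrambled responses lies in $RS_4$, which has two parity checks. The user therefore obtains six equations for the six desired symbols from $18$ downloaded symbols. The rate tends to $1/3$ as $K$ grows. This is twice the star product rate, and more than the value $216/671$ of \eqref{eq:conj}.
\end{example}

\begin{example}
Let $n=1000$, $k=t=500$ and $m=100$. The star product rate is $0.001$, and \eqref{eq:conj} is about $0.0105$. Condition \eqref{eq:condition} holds with $c=50$ and $a=49$. Together with \eqref{eq:quadratic}, this gives
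\[
0.050\le\Cp(1000,500,500,100)\le0.056 .
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{AG} R.~Ahlswede and P.~G\'acs, \emph{Spreading of sets in product spaces and hypercontraction of the Markov operator}, Ann. Probab., 4 (1976).

\bibitem{BU} K.~Banawan and S.~Ulukus, \emph{The capacity of private information retrieval from coded databases}, IEEE Trans. Inform. Theory, 64 (2018).

\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson, \emph{Bounded indistinguishability and the complexity of recovering secrets}, in CRYPTO, 2016.

\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, \emph{Private information retrieval}, J. ACM, 45 (1998).

\bibitem{DE} R.~G.~L. D'Oliveira and S.~El Rouayheb, \emph{One-shot PIR: Refinement and lifting}, IEEE Trans. Inform. Theory, 66 (2020), arXiv:1810.05719.

\bibitem{FGHK} R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~A. Karpuk, \emph{Private information retrieval from coded databases with colluding servers}, SIAM J. Appl. Algebra Geom., 1 (2017), arXiv:1611.02062.

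\bibitem{Han} T.~S. Han, \emph{Nonnegative entropy measures of multivariate symmetric correlations}, Inform. and Control, 36 (1978).

\bibitem{HN} G.~Harder and M.~S. Narasimhan, \emph{On the cohomology groups of moduli spaces of vector bundles on curves}, Math. Ann., 212 (1975).

\bibitem{HFLH} L.~Holzbaur, R.~Freij-Hollanti, J.~Li, and C.~Hollanti, \emph{Toward the capacity of private information retrieval from coded and colluding servers}, IEEE Trans. Inform. Theory, 68 (2022), arXiv:1903.12552.

\bibitem{Nair} C.~Nair, \emph{Equivalent formulations of hypercontractivity using information measures}, in International Zurich Seminar on Communications, 2014.

\bibitem{SRR} N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, \emph{One extra bit of download ensures perfectly private information retrieval}, in IEEE International Symposium on Information Theory, 2014.

\bibitem{SJ1} H.~Sun and S.~A. Jafar, \emph{The capacity of private information retrieval}, IEEE Trans. Inform. Theory, 63 (2017).

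\bibitem{SJ2} H.~Sun and S.~A. Jafar, \emph{The capacity of robust private information retrieval with colluding databases}, IEEE Trans. Inform. Theory, 64 (2018).

\bibitem{SJ3} H.~Sun and S.~A. Jafar, \emph{Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.}, IEEE Trans. Inform. Theory, 64 (2018), arXiv:1701.07807.

\bibitem{STXZ} R.~Sun, R.~Tao, J.~Xu, and Y.~Zhang, \emph{A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond}, arXiv:2603.10769, 2026.

\bibitem{SZ} R.~Sun and Y.~Zhang, \emph{The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers}, arXiv:2610.37412, 2026.

\bibitem{TGE} R.~Tajeddine, O.~W. Gnilke, and S.~El Rouayheb, \emph{Private information retrieval from MDS coded data in distributed storage systems}, IEEE Trans. Inform. Theory, 64 (2018), arXiv:1602.01458.

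\bibitem{ZG} Y.~Zhang and G.~Ge, \emph{A general private information retrieval scheme for MDS coded databases with colluding servers}, Des. Codes Cryptogr., 87 (2019).

\bibitem{ZY} Z.~Zhang and R.~W. Yeung, \emph{On characterization of entropy function via information inequalities}, IEEE Trans. Inform. Theory, 44 (1998).

\end{thebibliography}

\end{document}
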